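\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Strong Duality under Several Interval Bounds:\\
Hessians of Exact Classes Have a Symmetry\\ up to $3n$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a linear space of quadratic functions on $\R^n$ containing the affine functions and a strictly convex function. Suppose strong duality holds in it for every strictly convex objective and every strictly feasible system of $k\le n$ interval bounds. We show that, after fewer than $3n$ dimensions are discarded, its Hessians are those of a block quadratic matrix program over the real, complex or quaternion numbers, up to a term that never affects convexity. Every block has real width at least $k$. The constant $3$ cannot be replaced by one smaller than $1$. On a nonempty open set, the same description applies to the Hessians of any finite-dimensional space of smooth functions with the analogous duality property, provided it contains the affine functions and a function dominating all the others. Consequently, for $3\le k\le n$, the largest such space has dimension $n^2/(8\lceil k/4\rceil^2)+O(n)$, uniformly in $k$.
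\end{abstract}

\section{Introduction}

Consider the problem with $k$ interval bounds:
\begin{eqnarray*}
({\rm P}_k)~&\inf& f(x)\\
&{\rm s.t.}& \alpha_i\le h_i(x)\le\beta_i,\quad i=1,\dots,k,
\end{eqnarray*}
where $x\in\R^n$, $1\le k\le n$, and $\alpha_i<\beta_i$ are real numbers. As in \cite{WX}, each interval receives one free multiplier. With $\mu_i^{\pm}=\max\{\pm\mu_i,0\}$, the Lagrange function and the dual problem are
\[
L(x,\mu)=f(x)+\sum_{i=1}^k\big[\mu_i^-(h_i(x)-\beta_i)+\mu_i^+(\alpha_i-h_i(x))\big],
\qquad({\rm D}_k)~\sup_\mu\inf_xL(x,\mu).
\]
We write $v(\cdot)$ for optimal values. The problem is \emph{strictly feasible} if some $\overline x$ satisfies all its inequalities strictly.

When $k=1$ and the functions are quadratic, $({\rm P}_k)$ is the generalized trust region subproblem studied by Pong and Wolkowicz \cite{PW}. Building on the S-lemma \cite{Y,PT} and its equality version \cite{XWS}, Wang and Xia proved an S-lemma with interval bounds, which gives the following result.

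\begin{thm}[\cite{WX}]
Let $f$ and $h_1$ be quadratic and let $({\rm P}_1)$ be strictly feasible. If $f$ is convex or $h_1$ is not affine, then $v({\rm P}_1)=v({\rm D}_1)$.
\end{thm}

When $k\ge2$, quadratic problems can have a duality gap, and one looks for smaller classes of functions without a gap. Hermitian quadratics in complex variables allow two constraints \cite{FY,BE}. The underlying convexity theorems have quaternionic versions \cite{AP,Fa}. Beck \cite{B} showed that $t$ constraints are allowed in quadratic matrix programming, where the variable is $X\in\R^{p\times t}$ and all quadratic parts have the form $\tr(X^THX)$. In each case the quadratic parts are invariant under a group, which acts by $X\mapsto XQ$ with $Q$ unitary.

Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK,WK2} placed such results in a general framework. The main consequence of symmetry used there is that singular positive semidefinite Hessians have large kernels. Other sufficient conditions, involving the multiplicity of an extreme eigenvalue or continuous selections of Lagrangian optimizers, appear in \cite{GJK,CDRS}. These results leave open the converse question: can a large linear class of functions, quadratic or not, have strong duality with several constraints without having a symmetry?

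One cannot expect an unqualified answer, since multiple eigenvalues need not come from a symmetry. Kippenhahn \cite{Ki} conjectured that a Hermitian pencil whose characteristic polynomial has a repeated factor is reducible, and Laffey \cite{La} disproved this. Klep and Vol\v{c}i\v{c} \cite{KV} obtained a positive result under a much stronger hypothesis, in which the multiplicities persist when matrices of every size are substituted for the variables of the pencil.

We study the question for the following classes.

\begin{ass}\label{as}
$V$ is a finite-dimensional linear space of $C^\infty$ functions on $\R^n$ such that
\begin{itemize}
\item[1.] $V$ contains the affine functions;
\item[2.] $V$ contains a function $w\ge1$ for which $g/w$ is bounded for every $g\in V$.
\end{itemize}
\end{ass}

We call $f\in V$ \emph{dominant} if $f-\epsilon w$ is bounded below for some $\epsilon>0$. We call $V$ \emph{$k$-exact} if $v({\rm P}_k)=v({\rm D}_k)$ for every strictly feasible problem with $f,h_1,\dots,h_k\in V$ and $f$ dominant. The main example is
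\[
Q(\M)=\{x^TAx+2a^Tx+a_0:~A\in\M,~a\in\R^n,~a_0\in\R\},
\]
where $\M$ is a linear space of symmetric matrices containing a positive definite matrix. In $Q(\M)$, dominant means strictly convex.

In this paper, we show that symmetry is necessary up to a number of dimensions that is linear in $n$. If $Q(\M)$ is $k$-exact, then $\M$ has a subspace of codimension less than $3n$ whose quadratic forms, in common linear coordinates, are
\begin{equation}\label{type}
\sum_{a=1}^s\tr(X_a^*H_aX_a)+y^TRy,\qquad X_a\in\K_a^{p_a\times t_a}.
\end{equation}
Here $\K_a$ is $\R$, $\mathbb C$ or $\mathbb H$, and $t_a\dim_\R\K_a\ge k$. The matrices $H_a$ are Hermitian, and $R$ is positive semidefinite whenever all $H_a$ are. Under Assumption \ref{as}, the same holds for the Hessians of any $k$-exact class at all points of a nonempty open set (Theorem \ref{main}). As an application, we determine the largest dimension of such a class up to $O(n)$, for all $k\le n$. For fixed $k\ge3$, quaternionic matrix programming is asymptotically largest.

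Section 2 reduces exactness to a condition on eigenvalues. Section 3 derives the symmetry from that condition and shows that a linear loss cannot be avoided. Section 4 concludes.

In what follows, $S^n$ is the space of real symmetric $n\times n$ matrices, which we identify with quadratic forms. We write $A\succ0$ ($A\succeq0$) for positive (semi)definiteness. A matrix is \emph{scalar} if it is a multiple of the identity. Eigenvalues are counted with multiplicity, dimensions are real, and $d_a=\dim_\R\K_a$.

\section{S-Lemma and Eigenvalue Multiplicity}

The S-lemma with $k$ interval bounds asserts the equivalence of two statements:
\begin{itemize}
\item[(${\rm S_1}$)] no feasible point of $({\rm P}_k)$ satisfies $f(x)<0$;
\item[(${\rm S_2}$)] some $\mu\in\R^k$ satisfies $L(x,\mu)\ge0$ for all $x\in\R^n$.
\end{itemize}
Put $h=(h_1,\dots,h_k)^T$, $\Pi=\prod_i[\alpha_i,\beta_i]$ and $\sigma(\mu)=\min_{u\in\Pi}\mu^Tu$, so that $L=f-\mu^Th+\sigma(\mu)$. If $\overline x$ is strictly feasible, there is a $\rho>0$, independent of $f$, with
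\begin{equation}\label{slater}
\theta(\mu):=\inf_xL(x,\mu)\le L(\overline x,\mu)\le f(\overline x)-\rho\|\mu\|.
\end{equation}
The function $\theta$ is upper semicontinuous, and $\theta(0)$ is finite for dominant $f$. So $v({\rm D}_k)$ is attained. Since constants may be added to $f$, the class $V$ is $k$-exact if and only if (${\rm S_1}$) and (${\rm S_2}$) are equivalent for all its strictly feasible problems with dominant objective.

\begin{dfn}
A subspace $\M\subset S^n$ is \emph{$k$-admissible} if it contains a positive definite matrix and each of its members has either no negative eigenvalue or at least $k$ of them.
\end{dfn}

We first show that this condition is sufficient. The use of large kernels follows the idea in \cite{WK}.

\begin{thm}\label{suff}
If $\M$ is $k$-admissible, then $Q(\M)$ is $k$-exact.
\end{thm}

\begin{proof}
Let $f=x^TAx+2a^Tx+a_0$ with $A\succ0$, and let $h_i$ have quadratic and linear parts $x^TB_ix+2b_i^Tx$. Put $A(\mu)=A-\sum\mu_iB_i$. Any maximizer $\mu$ of $\theta$ satisfies
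\begin{equation}\label{range}
A(\mu)\succeq0,\qquad a-\sum\mu_ib_i\in\operatorname{range}A(\mu).
\end{equation}
A singular positive semidefinite member of $\M$ has rank at most $n-k$, as one sees by subtracting a small multiple of $A$. Also, $\det A(\mu)$ is a nonzero polynomial in $\mu$. Hence the pairs $(\mu,a)$ satisfying (\ref{range}) and $\det A(\mu)=0$ form a semialgebraic set of dimension at most $(k-1)+(n-k)<n$. So for a dense set of vectors $a$, every maximizer has $A(\mu)\succ0$.

For such $a$ and $\mu$, let $x^*$ be the minimizer of $L(\cdot,\mu)$. Then $\theta-\sigma$ is differentiable at $\mu$ with gradient $-h(x^*)$. By optimality, $h(x^*)$ is a supergradient of $\sigma$ at $\mu$. This means that $h(x^*)\in\Pi$ and $\mu^Th(x^*)=\sigma(\mu)$. Thus
\begin{equation}\label{kkt}
h(x^*)\in\Pi,\qquad L(x,\mu)\ge f(x^*)\quad\forall x\in\R^n.
\end{equation}
By (\ref{slater}), we have $\theta(0)\le\theta(\mu)=f(x^*)\le f(\overline x)-\rho\|\mu\|$. So $\mu$ and $x^*$ stay bounded when $a$ does. Passing to a limit gives (\ref{kkt}) for every $a$, and (\ref{kkt}) implies $v({\rm P}_k)=v({\rm D}_k)$.
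\end{proof}

Now let $V$ be any class satisfying Assumption \ref{as}, with the norm $\sup|g|/w$. Since $V$ contains the coordinates, $w$ has compact sublevel sets. Let $\delta_x\in V^*$ be evaluation at $x$, and let $\Gamma\subset V^*$ be the closure of $\{\delta_x/w(x):x\in\R^n\}$. Then $\Gamma$ is compact, and each $\ell\in\Gamma$ with $\ell(1)>0$ has the form $\delta_x/w(x)$. Let $P$ be the cone of nonnegative functions in $V$. For $f\in P$, define
\[
F(f)=\{\ell\in V^*:~\ell\ge0\text{ on }P,~\ell(f)=0\}.
\]

\begin{lem}\label{face}
Let $V$ be $k$-exact and let $0\ne f\in P$ satisfy $\dim\spn F(f)\le k+1$. Then every $z\in F(f)$ with $z(1)=1$ is a point evaluation.
\end{lem}

\begin{proof}
Suppose $z$ is not. Choose $h_1,\dots,h_k\in V$ with $z(h_i)=0$ such that an element of $\spn F(f)$ is determined by its values at $1,h_1,\dots,h_k$. Fix $\overline x$ with $f(\overline x)>0$. After subtracting multiples of $f$ from the $h_i$, we also have $h_i(\overline x)=0$. For $r\ge0$, put
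\[
\Gamma_r=\{\ell\in\Gamma:~|\ell(h_i)|\le r\,\ell(1),~i=1,\dots,k\}.
\]
If $\ell\in\Gamma_0$ and $\ell(f)=0$, then $\ell=\ell(1)z$. As $\ell(w)=1$, this forces $\ell(1)>0$ and makes $z$ a point evaluation. Hence $\ell(f)>0$ on $\Gamma_0$. By compactness, there are $r,\epsilon>0$ with $\ell(f)\ge\epsilon$ on $\Gamma_r$.

Thus $f\ge\epsilon$ on the set $\{-r\le h_i\le r,~i=1,\dots,k\}$, for which $\overline x$ is strictly feasible. For $\eta>0$, the function $f+\eta w-\epsilon$ is dominant and satisfies (${\rm S_1}$). So for some $\mu$,
\[
f+\eta w-\epsilon-\mu^Th-r\|\mu\|_1\in P.
\]
Applying $z$ gives $\eta z(w)\ge\epsilon$, which is false for small $\eta$.
\end{proof}

We call $x$ a \emph{regular point} if it is the unique global minimizer of some dominant $e\in V$ with $\nabla^2e(x)\succ0$. For $V=Q(\M)$, every point is regular. Write
\[
\M_x=\{\nabla^2g(x):~g\in V\}.
\]
The next proof adapts ideas of Kuiper \cite{Ku} and of Little and Pohl \cite{LP} on tight immersions, with Lemma \ref{face} in the role of tightness.

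\begin{thm}\label{nec}
Under Assumption \ref{as}, the regular points form a nonempty open set. If $V$ is $k$-exact and $x$ is regular, then $\M_x$ is $k$-admissible and $\dim V=n+1+\dim\M_x$.
\end{thm}

\begin{proof}
For small $a$, the function $w-a^Tx$ is dominant. Its minimum value is a finite concave function of $a$, so it is differentiable almost everywhere. At points of differentiability the minimizer is unique. By Sard's theorem, almost every $a$ is also a regular value of $\nabla w$. So regular points exist.

For $g\in V$, put
\[
g_x=g-g(x)-\nabla g(x)^T(\,\cdot-x)\in V.
\]
Let $x_0$ be regular, with associated function $e$. Outside any ball centered at $x_0$, the ratio $e_{x_0}/w$ has a positive lower bound. The same holds for $e_x/w$, uniformly for $x$ near $x_0$. Since $e$ is strictly convex near $x_0$, there is an open ball $\Omega\ni x_0$ such that, for all $x\in\Omega$, we have $\nabla^2e(x)\succ0$ and $e_x$ is dominant and positive except at $x$. So $\Omega$ consists of regular points.

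Now suppose $V$ is $k$-exact. Let $V_0\ni e$ be a complement of the affine functions in $V$, and define
\[
\Phi:\Omega\times V_0\to V,\qquad\Phi(x,g)=g_x.
\]
The domain has dimension $\dim V-1$. We have
$d\Phi(\xi,\dot g)=\dot g_x-\xi^T\nabla^2g(x)(\,\cdot-x)$, so
\begin{equation}\label{ker}
\ker d\Phi=\{(\xi,0):~\nabla^2g(x)\xi=0\}.
\end{equation}
Let $\lambda(x,g)$ be the smallest eigenvalue of $\nabla^2g(x)$ relative to $\nabla^2e(x)$. We shall twice use the following observation.
\begin{itemize}
\item[$(*)$] If a map from a manifold into $P$ takes the value $f$ at a point where it has a differential of rank $q$, then $\dim\spn F(f)\le\dim V-q$.
\end{itemize}
Indeed, the composition of the map with any $\ell\in F(f)$ has a minimum at that point, so $\ell$ annihilates the image of the differential.

\emph{(a) If $x\in\Omega$ and $\nabla^2g(x)\succeq0$, then $g_x\in P$.}
Put $\tau(x,g)=\inf_{y\ne x}g_x(y)/e_x(y)$. It suffices to prove $\tau\ge\lambda$ on $\Omega\times V_0$. Suppose $\tau<t<\lambda$ at some point. Then there are an open ball $O$, a number $\epsilon>0$ and a neighborhood of that point on which
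\[
x\in O,\qquad\tau(x,g)<t,\qquad\nabla^2(g-te)\succ0\text{ on }O,\qquad e_x\ge\epsilon w\text{ outside }O.
\]
Since $g_x\ge te_x$ on $O$, on this neighborhood we have
\begin{equation}\label{tau}
\tau(x,g)=\min_{\ell\in\Gamma'}\ell(g_x)/\ell(e_x),
\end{equation}
where $\Gamma'$ is the closure of $\{\delta_y/w(y):y\notin O\}$. The denominators are at least $\epsilon$, so $\tau$ is locally Lipschitz there. By Rademacher's theorem it is differentiable at some point $(x,g)$ of the neighborhood.

The map $(x,g)\mapsto\Phi(x,g-\tau(x,g)e)$ takes values in $P$. Its value $f$ at the chosen point has $\nabla^2f(x)\succ0$, so the relevant $d\Phi$ is injective by (\ref{ker}). The differential of $(x,g)\mapsto(x,g-\tau e)$ differs from the identity by a map of rank at most one. Hence the composition has rank at least $\dim V-2$, and $(*)$ gives $\dim\spn F(f)\le2$.

The cone $F(f)$ contains $\delta_x$ and a minimizer $\ell$ in (\ref{tau}). By Lemma \ref{face}, for each $r>0$ there is a point $y(r)$ with
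\[
\frac{\delta_x+r\ell}{1+r\ell(1)}=\delta_{y(r)}.
\]
Evaluating at $f$, at $e_x$ and at the coordinates shows that $f(y(r))=0$, that $y(r)\ne x$, and that $y(r)\to x$ as $r\to0$. This contradicts $\nabla^2f(x)\succ0$.

\emph{(b) The dimension formula.}
If $\nabla^2g(x)=0$, then $\pm g_x\in P$ by (a), so $g$ is affine. Thus $\dim V=n+1+\dim\M_x$.

\emph{(c) The eigenvalue $\lambda$ always has multiplicity at least $k$.}
Let $c$ be its least multiplicity on $\Omega\times V_0$, attained at $(x_1,g_1)$, and suppose $c<k$. After subtracting a multiple of $e$ from $g_1$, we have $\lambda(x_1,g_1)=0$. Near this point the multiplicity is exactly $c$, so $\lambda$ is smooth. Its derivative in the direction $(0,e)$ is $1$. Hence $\Sigma=\{\lambda=0\}$ is locally a smooth hypersurface, and $\Phi(\Sigma)\subset P$ by (a).

Let $(x,g)\in\Sigma$ and $0\ne\xi\in\ker\nabla^2g(x)$. Since $g_x(x+r\xi)\ge0$ for all $r$, we have $D^3g(x)[\xi,\xi,\xi]=0$. The quotient $\xi^T\nabla^2g\,\xi/\xi^T\nabla^2e\,\xi$ is at least $\lambda$ everywhere and equals it at $(x,g)$, so both have the same differential there. It follows that $d\lambda(\xi,0)=0$. Thus the kernel (\ref{ker}) is tangent to $\Sigma$, and $\Phi|_\Sigma$ has constant rank $\dim V-2-c$.

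Put $f=\Phi(x_1,g_1)$, which is nonzero because $c<n$. By $(*)$, we have $\dim\spn F(f)\le c+2\le k+1$. By the constant rank theorem, $f=\Phi(y,g)$ for some other point $(y,g)\in\Sigma$. Then $g-g_1$ is affine, so $g=g_1$, $y\ne x_1$ and $f(y)=0$. By Lemma \ref{face}, $(\delta_{x_1}+\delta_y)/2$ is an evaluation, necessarily at $(x_1+y)/2$. This contradicts the strict convexity of $e$ on $\Omega$.

Finally, if $\nabla^2g(x)\not\succeq0$, then $\lambda<0$, and (c) gives at least $k$ negative eigenvalues. So $\M_x$ is $k$-admissible.
\end{proof}

\section{Strong Duality and Symmetry}

In this section, we describe the admissible spaces.

\begin{dfn}
A space of quadratic forms on $\R^n$ has \emph{matrix type of width $k$} if there are linear coordinates
\[
x\mapsto(X_1,\dots,X_s,y)\in\K_1^{p_1\times t_1}\times\dots\times\K_s^{p_s\times t_s}\times\R^l,
\]
with $s,l\ge0$, $\K_a\in\{\R,\mathbb C,\mathbb H\}$ and $d_at_a\ge k$, in which every member has the form (\ref{type}) with Hermitian $H_a$ and satisfies
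\begin{equation}\label{dom}
H_1\succeq0,\dots,H_s\succeq0\quad\Longrightarrow\quad R\succeq0.
\end{equation}
\end{dfn}

Such forms are invariant under $X_a\mapsto X_aQ_a$ for all unitary $Q_a$ over $\K_a$. Applying (\ref{dom}) to a form and its negative shows that a member is determined by $H_1,\dots,H_s$. A negative eigenvalue of $H_a$ produces $d_at_a$ negative eigenvalues of the form. Hence a space of matrix type of width $k$ that contains a positive definite form is $k$-admissible.

For the converse we need two classical tools. The first is a basic fact on spaces of bounded rank, going back to Flanders \cite{Fl}.

\begin{lem}\label{rank}
If $T_0$ has maximal rank in a real linear space of linear maps, then every $T$ in that space maps $\ker T_0$ into $\operatorname{range}T_0$.
\end{lem}

\begin{proof}
Let $T_0u_1,\dots,T_0u_q$ be a basis of the range. Suppose $T_0u=0$ and $Tu\notin\operatorname{range}T_0$. For small $t\ne0$, the vectors $(T_0+tT)u_i$ and $t^{-1}(T_0+tT)u=Tu$ are independent, contradicting maximality.
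\end{proof}

The second is the real form of Wedderburn's theorem.

\begin{thm}[see \cite{MKKK}]\label{wed}
Let $\mathcal A$ be an algebra of operators on a Euclidean space $U$ that contains the identity and is closed under transposition. Then there is a linear isometry $U\cong\bigoplus_a\K_a^{p_a\times t_a}$, with $\K_a\in\{\R,\mathbb C,\mathbb H\}$, under which $\mathcal A$ consists of all maps $(X_a)_a\mapsto(G_aX_a)_a$ with $G_a\in\K_a^{p_a\times p_a}$. Transposition corresponds to $G_a\mapsto G_a^*$.
\end{thm}

Call a pair of subspaces $\C\subset S^m$ and $W\subset\R^{m\times c}$ \emph{compatible} if
\[
Z^TC^jZ\text{ is scalar for all }Z\in W,~C\in\C,~j=0,1,2,\dots.
\]
Perturbing a multiple eigenvalue will produce such a pair. Compatibility involves only powers of single matrices, whereas Theorem \ref{wed} concerns all their products. The next lemma closes this gap and is the key step. Its dimension count uses the three-term structure familiar from the block Lanczos process.

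\begin{lem}\label{lanczos}
Let $(\C,W_0)$ be compatible. Then there is a compatible pair $(\C',W)$ with $\C'\subset\C$ and $W\supset W_0$ such that
\[
\C'W\subset W,\qquad\dim\C-\dim\C'\le3\dim W-\dim W_0.
\]
\end{lem}

\begin{proof}
Give $\R^{m\times c}$ the inner product $\langle Z,Z'\rangle=\tr(Z^TZ')$. Put $\C_0=\C$ and $W_{-1}=W_{-2}=0$. We construct compatible pairs $(\C_i,W_i)$, with $\C_i$ decreasing and $W_i$ increasing, such that
\begin{equation}\label{shift}
\C_iW_j\subset W_{j+1}\quad\text{for all }j<i.
\end{equation}
Let $N_i$ be the orthogonal complement of $W_{i-1}$ in $W_i$, and put $\nu_i=\dim N_i$. If $N_i=0$, we stop and take $(\C',W)=(\C_i,W_i)$; then $\C'W\subset W$ by (\ref{shift}). Otherwise, choose $Z_i\in N_i$ maximizing the dimension of $\C_iZ_i=\{CZ_i:C\in\C_i\}$, and put
\[
\C_{i+1}=\{C\in\C_i:~CZ_i=0\},\qquad W_{i+1}=W_i+\C_iZ_i.
\]

\emph{(a) Property (\ref{shift}) persists.} Apply Lemma \ref{rank} to the maps $C\mapsto CZ$ on $\C_i$, indexed by $Z\in N_i$. It gives $\C_{i+1}N_i\subset\C_iZ_i$. Together with $\C_iW_{i-1}\subset W_i$, this yields $\C_{i+1}W_i\subset W_{i+1}$.

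\emph{(b) The new pair is compatible.} An element of $W_{i+1}$ has the form $Z'=Z+CZ_i$ with $Z\in W_i$ and $C\in\C_i$. For $B\in\C_{i+1}$,
\[
Z'^TB^jZ'=Z^TB^jZ+\big(Z^TB^jCZ_i+Z_i^TCB^jZ\big)+Z_i^TCB^jCZ_i.
\]
The first term is scalar. Put $B_t=B+tC\in\C_i$, so that $B_tZ_i=tCZ_i$. The second and third terms are the limits, as $t\to0$, of
\[
t^{-1}\big(Z^TB_t^{j+1}Z_i+Z_i^TB_t^{j+1}Z\big)\qquad\text{and}\qquad t^{-2}Z_i^TB_t^{j+2}Z_i.
\]
Both expressions are scalar because $(\C_i,W_i)$ is compatible, the first by polarization.

\emph{(c) The cost of the step.} For $C\in\C_i$ and $Z\in W_{i-2}$, we have $CZ\in W_{i-1}$. Hence $\langle CZ_i,Z\rangle=\langle Z_i,CZ\rangle=0$. So $\C_iZ_i$ lies in $W_{i+1}$ and is orthogonal to $W_{i-2}$, which gives
\[
\dim\C_i-\dim\C_{i+1}=\dim\C_iZ_i\le\nu_{i-1}+\nu_i+\nu_{i+1}.
\]

The process stops because $\dim W_i\le mc$. Since $\nu_{-1}=0$ and $\sum_i\nu_i=\dim W$, the costs add up to at most $3\dim W-\nu_0$.
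\end{proof}

\begin{lem}\label{blocks}
Let $(\C',W)$ be compatible with $\C'W\subset W$, and let $U'\subset\R^m$ be the span of the columns of all members of $W$. Then $\dim W\le\dim U'$, and $U'$ and $U'^\perp$ are invariant under $\C'$. Moreover, there is an identification $U'\cong\bigoplus_a\K_a^{p_a\times t_a}$ with $d_at_a\ge c$ in which each $C\in\R I+\C'$ restricts to a form $\sum_a\tr(X_a^*H_aX_a)$ with Hermitian $H_a$.
\end{lem}

\begin{proof}
Since $Z^TZ$ is scalar, every nonzero $Z\in W$ has $c$ independent columns. So taking the first column is injective on $W$, and $\dim W\le\dim U'$. The space $U'$ is invariant because $W$ is, and $U'^\perp$ is invariant because the matrices are symmetric.

Apply Theorem \ref{wed} to the algebra $\mathcal A$ generated on $U'$ by $I$ and $\C'$. This algebra preserves $W$. It remains to prove $d_at_a\ge c$. The projection $\pi$ onto the first row of $X_a$ belongs to $\mathcal A$ and has real rank $d_at_a$. By the definition of $U'$, some $Z\in W$ has $\pi Z\ne0$. As $\pi Z\in W$, it has $c$ independent columns, all in the range of $\pi$.
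\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $1\le k\le n$.
\begin{itemize}
\item[(i)] Every $k$-admissible space $\M\subset S^n$ contains a subspace $\M'$ of matrix type of width $k$ with $\dim\M-\dim\M'<3n$.
\item[(ii)] Let $V$ satisfy Assumption \ref{as} and be $k$-exact. Then, at every regular point $x$, the Hessian space $\M_x$ contains such a subspace of codimension less than $3n$.
\end{itemize}
\end{thm}

\begin{proof}
Part (ii) follows from (i) and Theorem \ref{nec}. To prove (i), we work in rounds. We maintain a subspace $\M'\subset\M$ and a decomposition $\R^n=N\oplus U\oplus E$ such that:
\begin{itemize}
\item[1.] every $B\in\M'$ splits, as a quadratic form, into $0\oplus B_U\oplus B_E$;
\item[2.] $U$ has coordinates $X_a\in\K_a^{p_a\times t_a}$, with $d_at_a\ge k$, in which every $B_U$ has the form $\sum_a\tr(X_a^*H_aX_a)$;
\item[3.] some $A\in\M'$ is positive definite on $U\oplus E$.
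\end{itemize}
A form on the zero space counts as positive definite. Initially $\M'=\M$ and $E=\R^n$. If $B_U\succeq0$ implies $B_E\succeq0$ for all $B\in\M'$, we stop. Then $\M'$ has matrix type of width $k$, with $y$ the coordinates of $N\oplus E$. Otherwise we carry out the following round.

\emph{(a) Choosing a kernel.} Adding a small multiple of $A$ to a violating member gives a $B\in\M'$ with $B_U\succ0$ and $B_E\not\succeq0$. Choose such a $B$ with the least number $c$ of negative eigenvalues. By admissibility, $c\ge k$. By the choice of $c$:
\begin{itemize}
\item[$(\dagger)$] no member of $\M'$ that is positive definite on $U$ has between $1$ and $c-1$ negative eigenvalues.
\end{itemize}
Add to $B$ the positive multiple of $A$ that makes its $E$-part singular and positive semidefinite. Call the result $A'$, and put $K=\ker A'_E$. Since $B$ is negative definite on $K$, we have $1\le\dim K\le c$. Applying $(\dagger)$ to $A'-\epsilon A$ gives $\dim K=c$.

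Choose a basis of $E$ that starts with a basis of $K$. With $m=\dim E-c$, write for each $B\in\M'$
\[
B_E=\left[\begin{array}{cc}D(B)&Y(B)^T\\Y(B)&C(B)\end{array}\right],\qquad Y(B)\in\R^{m\times c}.
\]
Then $D(A')=0$ and $Y(A')=0$. We choose the basis so that also $C(A')=I$ and $D(A)=I$.

\emph{(b) A compatible pair.} Let $B\in\M'$ and $\zeta\in\R$. For small $t>0$, the form $A'+t(B-\zeta A)$ is positive definite on $U$. Its $C$-block is positive definite, with Schur complement
\[
t\,(D(B)-\zeta I)+O(t^2).
\]
If $D(B)$ were not scalar, a number $\zeta$ strictly between two consecutive distinct eigenvalues would violate $(\dagger)$. So $D(B)$ is always scalar. Put
\[
\M_K=\{B\in\M':D(B)=0,~Y(B)=0\},\qquad W_0=\{Y(B):B\in\M',~D(B)=0\}.
\]
Then
\begin{equation}\label{first}
\dim\M'-\dim\M_K=1+\dim W_0.
\end{equation}

Let $B_1\in\M_K$, and let $Z=Y(B_2)$ with $B_2\in\M'$ and $D(B_2)=0$. Fix a small real $r$. For small $t$, the form $A'+rB_1+tB_2+\zeta t^2A$ is positive definite on $U$. Its $C$-block is positive definite, with Schur complement
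\[
t^2\big(\zeta I-Z^T(I+rC(B_1))^{-1}Z\big)+O(t^3).
\]
As before, $(\dagger)$ forces $Z^T(I+rC(B_1))^{-1}Z$ to be scalar. Expanding in powers of $r$ shows that $\C=\{C(B):B\in\M_K\}$ and $W_0$ are compatible.

\emph{(c) The update.} Lemmas \ref{lanczos} and \ref{blocks} give $\C'$, $W$ and $U'\subset\R^m$. Put
\[
\M''=\R A'+\{B\in\M_K:~C(B)\in\C'\}.
\]
Properties 1--3 hold for $\M''$ and the decomposition $(N\oplus K)\oplus(U\oplus U')\oplus U'^\perp$, with $A'$ in place of $A$. By (\ref{first}) and the two lemmas,
\[
\dim\M'-\dim\M''\le1+3\dim W\le1+3\dim U'<3(c+\dim U').
\]
The round lowers $\dim E$ by $c+\dim U'\ge1$. So the process ends, and the total loss is less than $3n$.
\end{proof}

As an application, let $\Delta(n,k)$ be the largest dimension of a $k$-exact class satisfying Assumption \ref{as}. By Theorems \ref{suff} and \ref{nec}, it is attained by a class of quadratic functions. Define
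\[
\gamma_1=1,\qquad\gamma_2=\frac12,\qquad\gamma_k=\frac1{4\lceil k/4\rceil^2}\quad(k\ge3).
\]

\begin{cor}
For all $1\le k\le n$,
\[
\tfrac12\gamma_kn^2-n\le\Delta(n,k)\le\tfrac12\gamma_kn^2+5n.
\]
If $k\ge3$ and the class in Theorem \ref{main}(ii) has $\dim V>\frac49\gamma_kn^2+5n$, then one block $X_a$ is quaternionic and contains more than $8n/9$ of the real variables.
\end{cor}

\begin{proof}
We first check that $\gamma_k$ is the maximum of $1/(dt^2)$ over $d\in\{1,2,4\}$ and integers $t\ge k/d$. This is clear for $k\le2$. For $k=3,4$, the least value of $dt^2$ is $4$ when $d=4$, and at least $8$ otherwise. For $q=\lceil k/4\rceil\ge2$, it is $4q^2$ when $d=4$, at least $2(2q-1)^2$ when $d=2$, and at least $(4q-3)^2$ when $d=1$. This proves the claim. It also shows that
\begin{equation}\label{ratio}
1/(dt^2)\le\tfrac89\gamma_k\qquad\text{if }k\ge3,~d\le2,~dt\ge k.
\end{equation}

The Hermitian $p_a\times p_a$ matrices over $\K_a$ have dimension
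\[
p_a+\tfrac12d_ap_a(p_a-1)\le\tfrac12(d_ap_a^2+p_a).
\]
Put $n_a=d_at_ap_a$, so that $\sum n_a\le n$. Theorems \ref{nec} and \ref{main} give
\[
\dim V\le4n+\frac12\sum_a(d_ap_a^2+p_a)\le5n+\frac12\sum_a\frac{n_a^2}{d_at_a^2}.
\]
This proves the upper bound. If $\dim V>\frac49\gamma_kn^2+5n$, some $a$ satisfies $n_a/(d_at_a^2)>\frac89\gamma_kn$. Then $n_a>8n/9$, and for $k\ge3$ we get $d_a=4$ from (\ref{ratio}).

For the lower bound, take $d,t$ attaining $\gamma_k$, the algebra $\K$ of dimension $d$, and $p=\lfloor n/(dt)\rfloor$. If $p=0$, then $\frac12\gamma_kn^2<2$ and $Q(\R I)$ suffices. Otherwise, let $\M$ consist of the forms
\[
\tr(X^*HX)+(\tr H)\|y\|^2,\qquad X\in\K^{p\times t},~y\in\R^{n-dtp},
\]
with $H$ Hermitian. It is $k$-admissible, so $Q(\M)$ is $k$-exact by Theorem \ref{suff}. Finally,
\[
\tfrac12\gamma_kn^2<\tfrac12d(p+1)^2\le\tfrac12dp(p-1)+2dp\le\dim\M+2n<\dim Q(\M)+n.\qedhere
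\]
\end{proof}

It remains to see that the loss in Theorem \ref{main} has the right order.

\begin{prop}
For every $k$ there are arbitrarily large $n$ and $k$-admissible spaces $\M\subset S^n$ in which every subspace of matrix type of width $k$ has codimension at least $n-k-8n/k$. In particular, the constant $3$ in Theorem \ref{main} cannot be replaced by a constant smaller than $1$.
\end{prop}

\begin{proof}
Let $m$ be a multiple of $2^k$. By the Hurwitz--Radon theorem \cite{Sh}, there are orthogonal matrices $E_1,\dots,E_k\in\R^{m\times m}$ with $E_i^TE_j+E_j^TE_i=0$ for $i\ne j$. For $u\in\R^m$, put $Y(u)=[E_1u,\dots,E_ku]$, so that $Y(u)^TY(u)=\|u\|^2I$. Let $n=m+k$, and let $\M$ consist of the matrices
\[
rI+\left[\begin{array}{cc}0&Y(u)^T\\Y(u)&0\end{array}\right],\qquad r\in\R,~u\in\R^m.
\]
The smallest eigenvalue $r-\|u\|$ has multiplicity at least $k$. So $\M$ is $k$-admissible, and $\dim\M=n-k+1$.

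Let $\M'\subset\M$ have matrix type of width $k$. Its members with $r=0$ form a subspace of codimension at most one and have rank at most $2k$. Hence their blocks $H_a$ have rank at most $2$ over $\K_a$. For fixed $a$, let $H$ have maximal rank among these blocks. By Lemma \ref{rank}, each $H_a$ maps $\ker H$ into $\operatorname{range}H=(\ker H)^\perp$. Being Hermitian, $H_a$ is therefore determined by its restriction to $\operatorname{range}H$. So the blocks $H_a$ span at most $2d_ap_a\le8p_a$ dimensions. Since $\sum p_a\le n/k$, we obtain $\dim\M'\le1+8n/k$.
\end{proof}

\section{Conclusion}

We have proved a converse to the strong duality theorems of quadratic matrix programming. Under Assumption \ref{as}, the S-lemma with $k$ interval bounds forces the Hessians at regular points to have a real, complex or quaternionic matrix structure, apart from fewer than $3n$ dimensions. This determines the size of the largest $k$-exact class up to $O(n)$.

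The theorem places no restriction on Hessian spaces of dimension below $3n$. For nonquadratic classes it describes only the Hessians, one point at a time. It remains open to describe the functions themselves, and to find the best constant in Theorem \ref{main}, which lies between $1$ and $3$.

\end{document}
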